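\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{mechanism}[theorem]{Mechanism}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{{\bf E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\epsilon}
\newcommand{\half}{{\textstyle \frac12}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ce}{ce}

\begin{document}
\title{Truthful Fair Division for Risk-Seeking Players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We ask whether a cake can be divided fairly and truthfully among
  players who like risk. The randomized mechanisms of Mossel and Tamuz
  can be manipulated by players with any strictly convex utility. We
  show that for every number $k$ of players, and every finite bound on
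  their appetite for risk, there is a mechanism that is truthful for
  all risk attitudes within the bound. With probability one it gives
  each player at least $1/k$ of the cake, and more than $1/k$ unless
  all the measures are equal. The measures are assumed to have bounded
  densities, and part of the cake may be left unallocated. If a common
  bound on the densities is known in advance, then the whole cake can
  be allocated, without envy.

  We also show that for two players the bound on the appetite for risk
  cannot be removed. No fair randomized mechanism is truthful for all
  risk attitudes, even if it may discard cake and the densities are
  continuous and close to uniform.
\end{abstract}

\section{Introduction}
A cake is to be divided among $k$ players, each of whom values its
pieces according to a private measure. The players declare their
measures, and a mechanism divides the cake. We would like every player
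to be sure of a fair share, and to have no reason to lie.

Randomization achieves both goals, provided that the players are
indifferent to risk or dislike it. In this paper we ask what happens
when they may be gamblers.

\subsection{Background}
Following Steinhaus \cite{Steinhaus}, a division is {\em fair}, or
proportional, if each player values her piece at $1/k$ or more. Dubins
and Spanier \cite{DubinsSpanier} proved that unless all the measures
are equal there is a {\em super-fair} division, in which each player
values her piece at more than $1/k$. A division is {\em envy-free} if
nobody prefers the piece of another player to her own.

Mossel and Tamuz \cite{MosselTamuz}, and independently Chen, Lai,
Parkes and Procaccia \cite{Chen}, gave a fair mechanism that is {\em
  truthful in expectation}. It cuts the cake into $k$ pieces that are
equal by all the declared measures, and hands them out in random order.
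Mossel and Tamuz also gave a mechanism that is super-fair in
expectation. It first puts a random partition to the players, and uses
the previous mechanism unless all of them strictly gain from it.
Randomness is needed: Bu, Song and Tao \cite{BuSongTao} proved that no
deterministic mechanism for two players is fair and truthful, even for
piecewise constant densities and even if cake may be discarded.

\subsubsection{Truthfulness and risk}
In the first of these mechanisms an honest player gets exactly $1/k$,
and a liar gets a lottery whose mean is $1/k$. Mossel and Tamuz point
out that this gives risk-averse players a reason to be honest. Dughmi
and Peres \cite{DughmiPeres} use insurance of honest players to the
same effect in mechanisms with money.

A player with the slightest taste for risk, however, prefers the
lottery, and when she lies the division need no longer be fair to her.
Ianovski \cite{Ianovski} notes that risk-seeking players can manipulate
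this mechanism, and Bu, Song and Tao list attitudes to risk among the
drawbacks of randomized mechanisms in general. (Their own notion of
``risk-averse truthfulness'' concerns uncertainty about the other
players, and not about coin tosses.) To our knowledge it has not been
asked whether some other fair mechanism avoids the problem.

We model a player as maximizing $\E[u(V)]$, where $V$ is the value of
her piece and $u$ is a nondecreasing utility, unknown to the mechanism.
Her {\em appetite for risk} is $u''/u'$, the negative of the
Arrow--Pratt coefficient \cite{Pratt}. We call a mechanism {\em
  $K$-truthful} if it is truthful for every player whose appetite is at
most $K$. This includes all risk-neutral and risk-averse players.
Truthfulness for every nondecreasing $u$ means that the truth
stochastically dominates every lie, which is the usual requirement in
random voting and random assignment \cite{Gibbard,BogomolnaiaMoulin}.

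\subsection{Our Results}
\subsubsection{Bounded appetite for risk}
Our main result (Theorem~\ref{thm:main}) is that for every $k$ and $K$
there is a $K$-truthful mechanism that is super-fair with probability
one, and in which honest players bear no risk. It applies to all
measures with bounded densities, with no common bound, and so to all
piecewise constant and all continuous densities. It may leave some of
the cake unallocated.

When a common bound on the densities is known, a much simpler mechanism
has these properties, is envy-free, and allocates everything
(Theorem~\ref{thm:known}). It makes lying costly in expectation, and
tosses so many independent coins that a liar gets too little variance
to pay for this cost.

Without a common bound this is not enough. However finely the cake is
cut, a player's true measure may sit inside a single crumb, and lying
then offers her an all-or-nothing bet. We show that a fair mechanism
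can resist such players only by giving some of them almost everything
they value (Proposition~\ref{prop:windfall}). The difficulty is to get
the other players to give up these crumbs of their own accord, while
everybody is still guaranteed a full $1/k$.

We use several known ideas. Paying each player her score under a proper
scoring rule \cite{Brier}, less the scores of the others, is a standard
way to divide homogeneous goods truthfully \cite{GuoConitzer,Freeman}.
Trade at posted prices is the basic truthful form of bilateral exchange
\cite{HagertyRogerson}. Cole, Gkatzelis and Goel \cite{Cole} discard
resources as a substitute for money.

\subsubsection{Unbounded appetite for risk}
For two players no single fair mechanism is $K$-truthful for all $K$,
even if it may discard cake (Theorem~\ref{thm:impossible}). This is an
analogue, for randomized mechanisms, of the theorem of Bu, Song and
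Tao. Neither result contains the other, since theirs is for piecewise
constant densities and ours is for continuous ones.

Like those of \cite{MosselTamuz}, our mechanisms are existence results,
and we make no computational claims. We do not know whether
Theorem~\ref{thm:main} holds without discarding cake, or for all
non-atomic measures. Nor do we know whether
Theorem~\ref{thm:impossible} has a counterpart for $k\geq3$.

\section{Lotteries and Risk}
\subsection{Definitions}
The cake is $[0,1]$, and $|A|$ is the Lebesgue measure of $A$. All sets
and functions are measurable, and we ignore null sets. Let $\D$ be the
set of bounded probability densities on the cake, and $\D_H$ the set of
those that are at most $H$. We write $f(A)=\int_Af$ and
$\ip{f}{x}=\int fx$.

There are $k\geq2$ players. A {\em mechanism} maps declared densities
$g_1,\ldots,g_k$ to random disjoint sets $C_1,\ldots,C_k$, which need
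not cover the cake. It is {\em fair} if almost surely
$g_i(C_i)\geq1/k$ for all $i$. It is {\em super-fair} if in addition
these inequalities are almost surely strict whenever the $g_i$ are not
all equal.

\begin{definition}
  A mechanism is {\em truthful for $u$} if, for every player $i$, every
  true density $f$ and all declarations of the others, $\E[u(f(C_i))]$
  is maximized by declaring $f$. For $K>0$, let $\U_K$ be the set of
  utilities $u(v)=\varphi(e^{Kv})$ with $\varphi$ concave and
  nondecreasing. A mechanism is {\em $K$-truthful} if it is truthful
  for every $u\in\U_K$.
\end{definition}
The class $\U_K$ contains every concave nondecreasing $u$. A twice
differentiable $u$ with $u'>0$ belongs to it exactly when
$u''\leq Ku'$.

For a bounded random variable $V$, define the {\em certainty
  equivalent}
\[
  \ce(V)=\frac1K\log\E\left[e^{KV}\right].
\]
By Jensen's inequality, $\E[u(V)]\leq u(\ce(V))$ for all $u\in\U_K$. A
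mechanism is therefore $K$-truthful if the value of an honest player's
piece is not random, and is at least the certainty equivalent of every
lie.

\subsection{Existence of Riskless Lotteries}
A {\em fractional allocation} is a tuple of functions
$x_1,\ldots,x_k\geq0$ on the cake with $\sum_ix_i\leq1$. The next lemma
turns it into a lottery. It is a randomized form of the theorem of
Dvoretzky, Wald and Wolfowitz \cite{DWW}, and we prove it by the
extreme point argument of Lindenstrauss \cite{Lindenstrauss}.

\begin{lemma}
  \label{lem:round}
  Let $x$ be a fractional allocation, let $g_1,\ldots,g_k\in\D$, and
  let the cake be partitioned into countably many {\em cells}. Then
  there are random disjoint sets $C_1,\ldots,C_k$ such that
  \begin{enumerate}
  \item[(a)] $\E[h(C_i)]=\ip{h}{x_i}$ for all $i$ and all bounded $h$;
  \item[(b)] $g_j(C_i\cap c)=\int_cg_jx_i$ for all $i,j$ and every cell
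    $c$;
  \item[(c)] the divisions of different cells are independent.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Fix a cell $c$, and consider the fractional allocations $y$ of $c$
  with $\int_cg_jy_i=\int_cg_jx_i$ for all $i,j$. They form a convex
  set that is compact and metrizable in the weak topology of $L^2$.

  Put $y_0=1-\sum_{i\geq 1}y_i$. If $y$ is not $\{0,1\}$-valued, then
  two of $y_0,\ldots,y_k$ exceed some $\delta>0$ on a common set of
  positive measure. This set supports a nonzero function, bounded by
  $\delta$ in absolute value, that is orthogonal to $g_1,\ldots,g_k$.
  We can add it to either of the two coordinates and subtract it from
  the other, so $y$ is not an extreme point.

  By Choquet's theorem \cite{Phelps}, every point of a metrizable
  compact convex subset of a locally convex space is the mean of a
  probability measure on its extreme points. Apply this to the
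  restriction of $x$ to $c$, and sample independently in each cell.
\end{proof}

We call this lottery a {\em rounding} of $x$. By (a), $C_i$ almost
surely contains $\{x_i=1\}$ and avoids $\{x_i=0\}$, and the sets cover
the cake if $\sum_ix_i=1$. By (c), for every $f\in\D$,
\begin{equation}
  \label{eq:add}
  \ce(f(C_i))=\sum_c\ce(f(C_i\cap c)).
\end{equation}

Hoeffding's lemma \cite{Hoeffding} states that if $V$ takes values in
an interval of length $d$, then $\ce(V)\leq\E[V]+Kd^2/8$. By (b), for
any real $\alpha$ the variables $f(C_i\cap c)$ and
$(f-\alpha g_i)(C_i\cap c)$ differ by a constant. Hence
\begin{equation}
  \label{eq:hoeffding}
  \ce(f(C_i\cap c))\leq\int_cfx_i
  +\frac K8\left(\int_c|f-\alpha g_i|\right)^2.
\end{equation}

\subsection{Limits on Truthful Mechanisms}
We first explain why we bound the appetite for risk.

\begin{theorem}
  \label{thm:impossible}
  Let $k=2$ and $0<\delta<1$, and let $\mathcal{N}$ be the set of
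  continuous densities $f$ with $\|f-1\|_\infty<\delta$. No fair
  mechanism on $\mathcal{N}$ is truthful for $u(v)=\max(v,\half)$.
  Consequently, none is $K$-truthful for all $K$.
\end{theorem}
\begin{proof}
  The second claim follows from the first, because $u$ is the uniform
  limit, as $K\to\infty$, of the utilities
  $K^{-1}\log(e^{Kv}+e^{K/2})\in\U_K$.

  Suppose that a mechanism is fair and truthful for $u$. It is then
  truthful in expectation, since $u(v)\geq v$, with equality at every
  value that an honest player receives. Write $C_i(f,g)$ for the piece
  of player $i$ when player 1 declares $f$ and player 2 declares $g$.

  Let $X$ be the Banach space of continuous functions with integral
  zero, and let $X_0=-X_0$ be a countable dense subset. For
  $f\in\mathcal{N}$ let $C=C_2(f,f)$. Fairness forces $f(C)=\half$
  almost surely. For $h\in X$ define
  \[
    p_f(h)=\E[\max(h(C),0)].
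  \]
  This function of $h$ is $1$-Lipschitz and positively homogeneous. It
  is positive somewhere on $X_0$. Otherwise, almost surely $h(C)=0$ for
  all $h\in X$, so that the indicator of $C$ is constant, contrary to
  $f(C)=\half$.

  Thus the countably many sets $\{f:p_f(h)\geq\kappa\}$, with
  $h\in X_0$ and $\kappa>0$ rational, cover $\mathcal{N}$. Since
  $\mathcal{N}$ is open in $1+X$, Baire's theorem shows that one of
  them is dense in a nonempty open set $O\subseteq\mathcal{N}$. Fix the
  corresponding $h$ and $\kappa$, and fix $g\in O$.

  Let $\psi(f)=\E[f(C_1(f,g))]-\half$. By fairness $\psi\geq0$. By
  truthfulness $\psi$ is a supremum of $1$-Lipschitz functions of $f$,
  and so it is continuous.

  When player 1 declares $f$, a player 2 with true density $g$ could
  declare $f$ too. Her expected utility would then be $\half+p_f(g-f)$.
  Hence $\E[g(C_2(f,g))]\geq\half+p_f(g-f)$, and since the pieces are
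  disjoint,
  \[
    \E[g(C_1(f,g))]\leq\half-p_f(g-f).
  \]
  A player 1 with true density $2f-g\in\mathcal{N}$ could declare $f$,
  and so
  \begin{equation}
    \label{eq:double}
    \psi(2f-g)\geq2\psi(f)+p_f(g-f).
  \end{equation}

  For all small $r>0$, both $g-rh$ and $g-2rh$ lie in $O$. Let $f$ tend
  to $g-rh$ through densities with $p_f(h)\geq\kappa$. Then
  (\ref{eq:double}) gives
  \[
    \frac{\psi(g-2rh)}{2r}\geq\frac{\psi(g-rh)}{r}+\frac\kappa2.
  \]
  So $\psi(g-rh)/r$ drops by at least $\kappa/2$ each time $r$ is
  halved. This contradicts $\psi\geq0$.
\end{proof}

Even a slight appetite for risk places a strong constraint on a
mechanism, for any number of players.

\begin{proposition}
  \label{prop:windfall}
  Let a fair mechanism on $\D$ be truthful for some continuous,
  increasing, strictly convex $u$. Fix the declarations of all players
  but $i$, and let $V_f$ be the value of her piece when she honestly
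  declares $f$. Then $\sup_f\E[V_f]=1$.
\end{proposition}
\begin{proof}
  Normalize $u(0)=0$ and $u(1)=1$, and let $m=\sup_f\E[u(V_f)]$. Fix
  $f$, and let $C$ be the piece obtained by declaring it. A player
  whose density is uniform on an interval $I$ could declare $f$, so
  $\E[u(|C\cap I|/|I|)]\leq m$. Average this over the dyadic intervals
  $I$ of length $2^{-n}$, with weights $f(I)$, and let $n\to\infty$. By
  Lebesgue's density theorem and bounded convergence we get
  $\E[V_f]\leq m$.

  Along a sequence of densities with $\E[u(V_f)]\to m$ we therefore
  have $\E[V_f-u(V_f)]\to0$. Now $V_f\geq1/k$, and $v-u(v)$ is
  continuous and positive on $[1/k,1)$. Hence $V_f\to1$ in probability.
\end{proof}

In both mechanisms of \cite{MosselTamuz}, the expected value of a
player facing uniform opponents is bounded away from $1$. So neither is
truthful for any such $u$.

\section{Truthful Mechanisms}
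\subsection{Densities with a Known Bound}
We begin with $\D_H$, where the concentrated densities of
Proposition~\ref{prop:windfall} do not occur. Let
$Q(g)=g-\half\|g\|_2^2$ be the quadratic score. For densities $f$ and
$g$,
\begin{equation}
  \label{eq:brier}
  \ip{f}{Q(f)-Q(g)}=\half\|f-g\|_2^2.
\end{equation}

\begin{mechanism}
  \label{mech:known}
  Given declarations $g_1,\ldots,g_k\in\D_H$, let
  \[
    x_i=\frac1k+\frac1{2kH}\Big(Q(g_i)-\frac1k\sum_jQ(g_j)\Big).
  \]
  Round $x$, using as cells $m=\lceil kHK\rceil$ intervals of equal
  length.
\end{mechanism}

\begin{theorem}
  \label{thm:known}
  On $\D_H$, mechanism~\ref{mech:known} is $K$-truthful and super-fair.
  Almost surely it allocates the whole cake and is envy-free.
\end{theorem}
\begin{proof}
  The scores take values in $[-H/2,H]$, so $x_i\geq0$. Also
  $\sum_ix_i=1$. By Lemma~\ref{lem:round}(b) and (\ref{eq:brier}),
  \[
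    g_i(C_i)-g_i(C_j)=\frac{\|g_i-g_j\|_2^2}{4kH}.
  \]
  This gives envy-freeness, and averaging over $j$ gives
  super-fairness.

  An honest player bears no risk. By (\ref{eq:brier}), declaring $g$ in
  place of $f$ lowers her expected value by at least
  $\|f-g\|_2^2/(8kH)$. By (\ref{eq:add}), by (\ref{eq:hoeffding}) with
  $\alpha=1$, and by Cauchy--Schwarz, the certainty equivalent of this
  lie exceeds its mean by at most $K\|f-g\|_2^2/(8m)$. Since
  $m\geq kHK$, the lie does not pay.
\end{proof}

\subsection{Arbitrary Bounded Densities}
We now come to our main result.

\begin{theorem}
  \label{thm:main}
  For every $k\geq2$ and $K>0$ there is a super-fair, $K$-truthful
  mechanism on $\D$, which may leave part of the cake unallocated. The
  value of an honest player's piece is not random.
\end{theorem}

Each player will choose a fractional share from a menu that depends
only on the declarations of the others. She starts with about $1/k$ of
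every point, and may barter between pairs of points. For a small fee
she may also take a {\em bonus}, which gives her all of a very small
set. The barter makes small lies costly, and the bonus makes
all-or-nothing bets pointless.

The others must then give up the set on which she takes her bonus. They
are induced to do so by generous offers to sell the points where her
density is highest. These offers are paid for by the gap between buying
and selling prices in other trades, which take place whenever such an
offer is worth accepting.

\subsubsection{The menus}
Let $\eps=1/(100k^2)$. The letter $R$ ranges over $\{2,4,8,\ldots\}$,
so that $\sum_RR^{-1}=1$ and $\sum_RR^{-2}=1/3$. The {\em top sets} of
a density $g$ are
\[
  T_R(g)=\big\{t:\ |\{s:g(s)\geq g(t)\}|\leq R^{-4}\big\}.
\]
Each is a nested union of sets of measure at most $R^{-4}$, so
$|T_R(g)|\leq R^{-4}$.

Fix a player $i$. An {\em offer} to her involves two points $t$ and $s$
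of the cake. It gives her some amount at one of them, and takes some
amount at the other. The offers are listed below. Those of kind 1 are
indexed by $(t,s,r)$ with $r\in(0,1)$, and the others by $(t,s,j,R)$
with $j\neq i$.
\[
  \begin{array}{c|l|c|c}
    \text{kind}&\text{available when}&\text{amount at }t
      &\text{amount at }s\\ \hline
    1&\text{always}&1-r&-r\\
    2&g_j(t)<Rg_j(s)&R^{-2}&-R^3\\
    3&g_j(t)>R^5g_j(s)&-R^{-2}&R^{-1}\\
    4&g_j(t)>R^5g_j(s)\text{ and }t\in T_R(g_j)&-R&R^2
  \end{array}
\]
We integrate over offers using Lebesgue measure in $t,s,r$ and counting
measure in the other indices. An offer is {\em profitable for $g$} if
\[
  (\text{amount at }t)\cdot g(t)+(\text{amount at }s)\cdot g(s)>0.
\]

A {\em plan} is a function $a$ from the offers to $[0,1]$, which says
how much of each is accepted. Its {\em net trade} at a point $p$ is
\[
  N(a)(p)=\eps\int_{t=p}a\cdot(\text{amount at }t)
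         +\eps\int_{s=p}a\cdot(\text{amount at }s),
\]
where each integral is over the remaining indices. The positive amounts
contribute at most
\begin{equation}
  \label{eq:receipts}
  \eps\left(\tfrac12+(k-1)\left(\tfrac13+1+\tfrac13\right)\right)
  \leq2k\eps,
\end{equation}
where for kind 4 we used $|T_R(g_j)|\leq R^{-4}$. So $N(a)$ is well
defined, with values in $[-\infty,2k\eps]$.

Let $S(g)$ be the net trade of the plan that accepts exactly those
offers of kind 1 that are profitable for $g$. It depends only on $g$,
and $|S(g)|\leq\eps/2$. The {\em endowment} of player $i$ is
\[
  w_i=\frac1k-\frac1{k-1}\sum_{j\neq i}S(g_j).
\]
Let $H_j=\|g_j\|_\infty\geq1$. Let $R_i$ be the least power of two that
is at least $(4/\eps)\max_{j\neq i}H_j$, and let $\eta_i=R_i^{-20}$.

\begin{definition}
  A {\em position} of player $i$ is a triple $(a,y,z)$, where $a$ is a
  plan and $y,z\geq0$ are functions on the cake, such that, with
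  $b=\int z$,
  \[
    b\leq\eta_i,\qquad y\leq w_i-\sqrt b+N(a),\qquad y+z\leq1.
  \]
  Its {\em share} is $y+z$.
\end{definition}
Here $z$ is the bonus and $\sqrt b$ is the fee. The set of positions
does not depend on $g_i$. By (\ref{eq:receipts}) and the choice of the
constants, every plan $a$ and every $b\leq\eta_i$ satisfy
\begin{equation}
  \label{eq:bounds}
  w_i+N(a)\leq\frac58,\qquad w_i-\sqrt b\geq\frac1{2k}\geq\eta_i.
\end{equation}

A player would like to accept exactly the profitable offers, but she
may run out of cake to pay with. The next lemma shows, among other
things, that this does not increase her share at the points where she
has not run out.

\begin{lemma}
  \label{lem:best}
  For every $g\in\D$ there is a position that maximizes $\ip{g}{y+z}$
  and has the following properties. Let $b=\int z$, $B=\{z>0\}$ and
  $F=\{y>0\}\setminus B$. Let $a^*$ agree with $a$ on offers with
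  $t\in B$ or $s\in B$, and on the other offers let it be the indicator
  of being profitable for $g$. Then
  \begin{enumerate}
  \item[(i)] $g>0$ on $B\cup F$, $y+z=1$ on $B$, and $|B|\leq3b$;
  \item[(ii)] $g(B^c)\leq2\sqrt b\,g(t)$ for $t\in B$;
  \item[(iii)] $N(a)\leq N(a^*)$ on $F$;
  \item[(iv)] $a=a^*$ on offers with $t,s\in F$.
  \end{enumerate}
\end{lemma}
We prove this in Appendix~\ref{app:best}.

\subsubsection{The mechanism}
Given such a position for player $i$ and density $g$, partition $F$
into countably many {\em classes} $A$ of positive measure, on each of
which
\[
  \gamma_A\leq g\leq2\gamma_A\qquad\text{and}\qquad y\geq\delta_A
\]
for some constants $\gamma_A,\delta_A>0$. Define
\begin{equation}
  \label{eq:constants}
  \sigma=\frac{3(1-e^{-K})}{8K},\qquad
  \beta_A=\frac{\eps\delta_A|A|}{64K},\qquad
  \ell_A=\min\left(\frac{\beta_A|A|}8,\ (\eta_i\sigma\beta_A)^2\right).
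\end{equation}
Call a cell {\em fine for player $i$} if it lies in $B$, or lies
outside $B\cup F$, or lies in a class $A$ and has measure at most
$\ell_A$. There is a countable partition into cells that are fine for
all the players: take a common refinement of their $k$ partitions, and
subdivide its parts.

\begin{mechanism}
  \label{mech:main}
  Given declarations $g_1,\ldots,g_k\in\D$, choose for each player $i$
  a position as in Lemma~\ref{lem:best} with $g=g_i$, and let $x_i$ be
  its share. Round $x$, using cells that are fine for all the players.
\end{mechanism}

Theorem~\ref{thm:main} follows from the next three propositions. The
first shows that the mechanism is well defined.

\begin{proposition}
  \label{prop:feasible}
  The shares in mechanism~\ref{mech:main} satisfy $\sum_ix_i\leq1$.
\end{proposition}
\begin{proof}
  We attach a subscript $i$ to the objects that belong to player $i$.
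  Let $a_i^\circ$ be the plan that accepts exactly the offers that are
  profitable for $g_i$.

  \paragraph{A balanced allocation.}
  For the purpose of accounting, make two changes in the table of
  offers to player $i$. In kind 2, replace the amount $-R^3$ by
  $-R^{-1}-R^2$ if $t\in T_R(g_i)$, and by $-R^{-1}$ otherwise. In kind
  4, replace the amount $-R$ by $0$. Let $\bar N_i$ be the net trade
  computed with these {\em reduced} payments, the plans being
  unchanged. Then $N_i\leq\bar N_i$ for every plan. Define
  \[
    \bar x_i=w_i+\bar N_i(a_i^\circ).
  \]
  The reduced payments at any point total at most $2k\eps$, by the same
  sum as in (\ref{eq:receipts}). Hence $\bar x_i\geq0$.

  Call $(i,j,R,t,s)$ a {\em deal} if $g_i(t)>R^5g_i(s)$ and
  $g_j(t)<Rg_j(s)$. A deal gives rise to a profitable offer of kind 2
  to player $i$ and one of kind 3 to player $j$. If $t\in T_R(g_i)$, it
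  also gives rise to a profitable offer of kind 4 to player $j$. Every
  profitable offer of these kinds arises from exactly one deal. In each
  deal the amounts, with reduced payments, sum to zero both at $t$ and
  at $s$. Therefore
  \[
    \sum_i\bar x_i=\sum_i\big(w_i+S(g_i)\big)=1.
  \]

  \paragraph{Outside the bonus sets.}
  We claim that $x_i\leq\bar x_i$ outside $B_i$. This is clear outside
  $B_i\cup F_i$, where $x_i=0$.

  Let $p\in F_i$. The plans $a_i^*$ and $a_i^\circ$ differ only on
  offers that involve a point of $B_i$. Splitting the sum at
  $R^4=1/|B_i|$ gives
  \[
    \sum_RR^2\min(|B_i|,R^{-4})\leq3\sqrt{|B_i|}.
  \]
  Consider the offers that join $p$ to a point of $B_i$, and integrate
  the absolute values of their amounts at $p$, with reduced payments.
  Kind 1 contributes $|B_i|$. For each $j\neq i$, kinds 2, 3 and 4
  contribute at most $\frac43|B_i|+3\sqrt{|B_i|}$, $\frac43|B_i|$ and
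  $3\sqrt{|B_i|}$ respectively. The total is at most $9k\sqrt{|B_i|}$.
  By Lemma~\ref{lem:best}(i),
  \[
    \bar N_i(a_i^*)(p)-\bar N_i(a_i^\circ)(p)
    \leq9k\eps\sqrt{3b_i}\leq\sqrt{b_i}.
  \]
  So the fee covers the difference, and by Lemma~\ref{lem:best}(iii),
  \[
    x_i(p)\leq w_i(p)-\sqrt{b_i}+\bar N_i(a_i^*)(p)\leq\bar x_i(p).
  \]
  In particular $\sum_ix_i\leq1$ outside $\bigcup_iB_i$.

  \paragraph{Inside the bonus sets.}
  Suppose that $|B_i|>0$, and write $R=R_i$ and $H=\max_{j\neq i}H_j$.
  By Lemma~\ref{lem:best}(i) and (ii),
  \[
    1=g_i(B_i)+g_i(B_i^c)\leq H_i\big(3b_i+2\sqrt{b_i}\big)
    \leq5H_iR^{-10}.
  \]
  Hence $H_i>H$. This can hold for only one player, so $B_j$ is null
  and $a_j^*=a_j^\circ$ for every $j\neq i$.

  Fix $t\in B_i$ and $j\neq i$. By Markov's inequality on $B_i^c$, and
  again by (i) and (ii),
  \[
    |\{s:R^5g_i(s)\geq g_i(t)\}|
    \leq|B_i|+\frac{R^5g_i(B_i^c)}{g_i(t)}
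    \leq3b_i+2R^5\sqrt{b_i}\leq R^{-4}.
  \]
  It follows that $t\in T_R(g_i)$, and that player $j$ has the offer
  $(t,s,i,R)$ of kind 4 for all $s$ outside a set of measure at most
  $R^{-4}\leq1/(4H)$.

  This offer is profitable for $g_j$ whenever $g_j(s)\geq\half$,
  because $R>2H$. The set $\{g_j\geq\half\}$ has measure at least
  $1/(2H)$. So $a_j^\circ$ pays at least $\eps R/(4H)\geq1$ at $t$, and
  by (\ref{eq:receipts}),
  \[
    w_j(t)+N_j(a_j^\circ)(t)\leq w_j(t)+2k\eps-1<0.
  \]
  By Lemma~\ref{lem:best}(iii), $t\notin F_j$. Thus $x_j=0$ on $B_i$
  for all $j\neq i$, and the shares sum to $1$ there.
\end{proof}

\begin{proposition}
  \label{prop:fair}
  Mechanism~\ref{mech:main} is super-fair.
\end{proposition}
\begin{proof}
  Player $i$ has a position with no bonus and with share $w_i+S(g_i)$.
  By optimality and Lemma~\ref{lem:round}(b),
  \[
    g_i(C_i)=\ip{g_i}{x_i}\geq\frac1k
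    +\frac1{k-1}\sum_{j\neq i}\ip{g_i}{S(g_i)-S(g_j)}.
  \]
  Each term of the sum is nonnegative, because $S(g_i)$ comes from
  accepting exactly the offers of kind 1 that are profitable for $g_i$.

  The offer $(t,s,r)$ is profitable for $g$ when $r$ is below the
  threshold $g(t)/(g(t)+g(s))$. If the $j$th term vanishes, then the
  thresholds of $g_i$ and $g_j$ agree for almost all $(t,s)$ at which
  both are defined. Hence $g_i(t)g_j(s)=g_j(t)g_i(s)$ for almost all
  $(t,s)$, and integrating over $s$ gives $g_i=g_j$. If the
  declarations are not all equal, then every player differs from some
  other player, and so gets more than $1/k$.
\end{proof}

\begin{proposition}
  \label{prop:truthful}
  In mechanism~\ref{mech:main} the value of an honest player's piece is
  not random, and the mechanism is $K$-truthful.
\end{proposition}
\begin{proof}
  Fix a player $i$ with true density $f$, and fix the declarations of
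  the others. By Lemma~\ref{lem:round}(b), honesty gives her, with
  certainty, the largest value under $f$ of the share of any position.

  Suppose that she declares $g$, and is assigned the position $(a,y,z)$
  and the random piece $C$. It suffices to find a position whose share
  is worth at least $\ce(f(C))$ under $f$.

  Only the cells inside $F$ are random for her. Call a cell $c$ in a
  class $A$ {\em heavy} if $f(c)>\beta_A$, and {\em light} otherwise.
  We first change her plan to make up for the light cells, and then
  enlarge her bonus to make up for the heavy ones.

  \paragraph{Light cells.}
  Fix a class $A$, and let $A'$ be the union of its light cells. It has
  at most $1/\beta_A$ heavy cells, so $|A'|\geq|A|/2$ by
  (\ref{eq:constants}). Let $\rho=f/g$, and let $\alpha$ be a median of
  $\rho$ on $A'$ with respect to Lebesgue measure. Then
  $1\geq f(A')\geq\alpha\gamma_A|A|/4$. Hence every cell $c\subseteq A$
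  satisfies $\alpha g(c)\leq8\ell_A/|A|\leq\beta_A$.

  For $v,v'\geq0$ let $\Delta(v,v')=(v-v')^2/(v+v')$, with
  $\Delta(0,0)=0$. By Cauchy--Schwarz, every light cell $c\subseteq A$
  satisfies
  \[
    \left(\int_c|f-\alpha g|\right)^2
    \leq\big(f(c)+\alpha g(c)\big)\int_c\Delta(f,\alpha g)
    \leq2\beta_A\int_cg\,\Delta(\rho,\alpha).
  \]
  So by (\ref{eq:hoeffding}) and (\ref{eq:constants}),
  \begin{equation}
    \label{eq:light}
    \sum_{c\subseteq A'}\ce(f(C\cap c))\leq\int_{A'}fy
    +\frac{\eps\delta_A|A|}{256}\int_{A'}g\,\Delta(\rho,\alpha).
  \end{equation}

  For $t,s\in A'$ with $\rho(t)>\rho(s)$ we have
  \[
    r_g:=\frac{g(t)}{g(t)+g(s)}<r_f:=\frac{f(t)}{f(t)+f(s)}.
  \]
  The offers $(t,s,r)$ of kind 1 with $r_g<r<r_f$ are not profitable
  for $g$, so $a=0$ on them by Lemma~\ref{lem:best}(iv). Raise $a$ to
  $\delta_A$ on all these offers, and add the resulting change in net
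  trade to $y$. This change is supported on $A'$, and is at most
  $\delta_A$ in absolute value. Doing this in every class therefore
  yields a position $(a',y',z)$. The condition $y'+z\leq1$ is preserved
  by (\ref{eq:bounds}), since $z=0$ on $F$.

  The value under $f$ of the offers just added for the pair $(t,s)$ is
  \begin{align*}
    \int_{r_g}^{r_f}\big((1-r)f(t)-rf(s)\big)\,dr
    &=\left(\frac{g(t)g(s)}{g(t)+g(s)}\right)^2
      \frac{(\rho(t)-\rho(s))^2}{2(f(t)+f(s))}\\
    &\geq\frac{\gamma_A}{16}\,\Delta(\rho(t),\rho(s)).
  \end{align*}
  For each $t\in A'$, the median $\alpha$ lies between $\rho(t)$ and
  $\rho(s)$ for a set of $s\in A'$ of measure at least $|A|/4$. For
  these $s$ we have $\Delta(\rho(t),\rho(s))\geq\Delta(\rho(t),\alpha)$,
  because $\Delta(v,\cdot)$ is convex and is minimized at $v$. Using
  the symmetry of $\Delta$, and then $\gamma_A\geq g/2$, we obtain
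  \begin{align*}
    \int_{A'}f\,(y'-y)
    &\geq\frac{\eps\delta_A\gamma_A}{32}
      \int_{A'}\int_{A'}\Delta(\rho(t),\rho(s))\,ds\,dt\\
    &\geq\frac{\eps\delta_A|A|}{256}\int_{A'}g\,\Delta(\rho,\alpha).
  \end{align*}
  Together with (\ref{eq:light}), this gives
  \begin{equation}
    \label{eq:light2}
    \sum_{c\subseteq A'}\ce(f(C\cap c))\leq\int_{A'}fy'.
  \end{equation}

  \paragraph{Heavy cells.}
  Let $c$ be a heavy cell, and let $m=f(c)\leq1$. The variable
  $f(C\cap c)$ lies in $[0,m]$, and by (\ref{eq:bounds}) its mean is at
  most $\frac58m$. By convexity of the exponential,
  \begin{align*}
    \ce(f(C\cap c))
    &\leq\frac1K\log\left(\frac38+\frac58e^{Km}\right)\\
    &\leq m-\frac3{8K}\left(1-e^{-Km}\right)\leq(1-\sigma)m.
  \end{align*}
  Let $G$ be the union of the heavy cells. By this bound,
  (\ref{eq:add}) and (\ref{eq:light2}),
  \begin{equation}
    \label{eq:total}
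    \ce(f(C))\leq\int_{G^c}f\,(y'+z)+(1-\sigma)f(G).
  \end{equation}

  Let $\tau=\sqrt{|G|}/\eta_i$. By (\ref{eq:constants}), each heavy
  cell has $\sqrt{|c|}\leq\eta_i\sigma f(c)$. The square root is
  subadditive, so $\tau\leq\sigma f(G)<1$. We scale the position down
  by the factor $1-\tau$, and use the savings to buy all of $G$:
  \[
    a''=(1-\tau)a',\qquad y''=(1-\tau)y'\,{\bf1}_{G^c},\qquad
    z''=(1-\tau)z+{\bf1}_G.
  \]
  We check that this is a position. Since $z=0$ on $G$, we have
  $y''+z''\leq1$. Since $|G|\leq\sqrt{|G|}=\tau\eta_i$, we have
  $b'':=\int z''\leq\eta_i$. Finally, by (\ref{eq:bounds}),
  \[
    w_i-\sqrt{b''}\geq w_i-\sqrt b-\tau\eta_i
    \geq(1-\tau)\big(w_i-\sqrt b\big),
  \]
  and so $w_i-\sqrt{b''}+N(a'')\geq(1-\tau)y'\geq y''$.

  The value of its share under $f$ is
  \[
    (1-\tau)\int_{G^c}f\,(y'+z)+f(G)
    \geq\int_{G^c}f\,(y'+z)+f(G)-\tau.
  \]
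  As $\tau\leq\sigma f(G)$, this is at least $\ce(f(C))$ by
  (\ref{eq:total}).
\end{proof}

\appendix
\section{Existence of a suitable optimal position}
\label{app:best}
\begin{proof}[Proof of Lemma~\ref{lem:best}]
  Give $a$, $y$ and $z$ the weak-$*$ topologies of their $L^\infty$
  spaces. For any subset $D$ of the cake, $\int_DN(a)$ is the integral
  of $a$ against an integrable function (the receipts), minus its
  integral against a nonnegative function (the payments). It is
  therefore upper semicontinuous in $a$. Hence each condition
  \[
    \int_Dy\leq\int_Dw_i-|D|\sqrt{\textstyle\int z}+\int_DN(a)
  \]
  is closed, and the set of positions is compact. The objective
  $\ip{g}{y+z}$ is continuous, so an optimal position exists.

  \paragraph{The bonus.}
  Take an optimal position, and keep $a$ and $y$ fixed. Among the
  functions $z'$ with $0\leq z'\leq1-y$ and $\int z'\leq\int z$, the
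  value $\ip{g}{z'}$ is maximized by filling up the points of $\{g>0\}$
  in decreasing order of $g$. Lebesgue measure is non-atomic, so this
  can be done with $z'=(1-y){\bf1}_B$ for some $B\subseteq\{g>0\}$.
  Replace $z$ by $z'$. The fee does not increase, so we again have an
  optimal position. By (\ref{eq:bounds}) we have $z\geq3/8$ on $B$, and
  hence $|B|\leq3b$.

  Suppose that $g\leq\lambda$ on a subset of $B$ of positive measure.
  Lower $z$ uniformly on this subset, so that $b$ drops by a small
  $d>0$. The fee drops by at least $d/(2\sqrt b)$, and we may raise $y$
  by this amount on $B^c$. By optimality,
  $\lambda d\geq g(B^c)\,d/(2\sqrt b)$. This proves (ii).

  \paragraph{The plan.}
  From now on we keep fixed $z$, the restriction of $y$ to $B$, and the
  values of $a$ on offers that involve a point of $B$. This determines
  $a^*$. Call the remaining offers {\em free}. Among the optimal
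  positions with these data, choose one that minimizes the integral of
  $|a-a^*|$ over the free offers, against a fixed positive integrable
  weight. The minimum is attained: $a^*$ is $0$ or $1$ on free offers,
  so this integral is affine and continuous in $a$.

  Consider a free offer on which $a\neq a^*$. Moving $a$ towards $a^*$
  lowers the net trade at one of its two points, which we call its {\em
    losing point}, and raises it at the other. By the definition of
  $a^*$, this does not decrease the value of the trade under $g$.

  We claim that almost no such offer has its losing point in $F$.
  Otherwise there is a set of them, of positive measure and with $R$
  bounded, whose losing points lie in $\{y>\delta\}$ for some
  $\delta>0$. On this set move $a$ a small fraction of the way towards
  $a^*$, and add the change in net trade to $y$. This change is
  uniformly small, vanishes on $B$, and is negative only where
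  $y>\delta$. By (\ref{eq:bounds}) the result is a position. It is
  optimal, has the same fixed data, and is strictly closer to $a^*$,
  which is a contradiction.

  The claim gives (iv) at once. It also shows, by Fubini's theorem,
  that at almost every point of $F$ almost every offer contributes at
  least as much under $a^*$ as under $a$. This is (iii).

  Finally, set $y=0$ on $\{g=0\}$. This preserves optimality and can
  only shrink $F$, so (ii)--(iv) still hold, and now (i) holds as well.
\end{proof}

\end{document}
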